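\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\IV}{\mathbb{IV}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\marina}{{\sf MARINA}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}

\title{Permutation Compressors and the Exact Limits of\\ Correlated Compression in Floats and in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
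The Perm$K$ compressors of \citet{szlendak} correlate the messages of $n$ workers so that the error of their average is proportional to the variance of the inputs. The accompanying AB inequality turns this into a faster rate for \marina. We determine how far such compressors can be improved. i) For all $n$, $d$ and $K$ we find the exact best constant of an input variance compressor on $\R^d$ that sends $K$ floats, allowing nonlinear and discontinuous encoders. Perm$K$ attains it when $n\mid d$ or $d\mid n$. ii) With $r$ bits per coordinate, on inputs of mean square $1$ and variance $v$, the worst-case error as $d\to\infty$ is at least
\[
\min_{1\le m\le n}\left\{\frac{1}{m\,(4^{nr/m}-1)}+\frac{n/m-1}{n-1}\,v\right\}.
\]
Quantized permutation compressors attain this value if the minimizer is an integer or lies in $[2,n-2]$, and always attain it with $1+\frac1{4n(n-1)}$ times as many bits. In particular, no form of correlation helps once $v\ge 1/2$. iii) We give an explicit lower bound on the number of bits needed for any constants $A,B$. It is asymptotically exact if and only if a certain multiple of the identity is a sum of $n$ orthogonal projections. As a consequence, the $\sqrt n$ improvement in the guarantee for \marina\ at zero Hessian variance becomes $\Theta(\sqrt n/\log n)$ when bits are counted, and no compressor gives more.
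\end{abstract}

\section{Introduction}

When a model is trained on many machines, sending gradients can take longer than computing them, and so the gradients are compressed. Most analyses assume that the workers compress independently. \citet{szlendak} showed that coordination pays. If the workers divide the coordinates among themselves by a random permutation, their errors cancel whenever their inputs agree. That work proves upper bounds. Here we ask what the best coordinated compressors are.

\subsection{The problem and the cost models}

Let $n,d\ge2$, and let worker $i$ hold $a_i\in\R^d$. For $a=(a_1,\dots,a_n)$ write
\[
\textstyle \bar a=\frac1n\sum_i a_i,\qquad \Sq(a)=\frac1n\sum_i\norm{a_i}^2,\qquad \Var(a)=\Sq(a)-\norm{\bar a}^2 .
\]
A \emph{system} consists of jointly measurable maps $\cC_i(x)=\cC_i(x,\xi)\in\R^d$, $i=1,\dots,n$, with $\E\,\cC_i(x)=x$ for all $x\in\R^d$. The random seed $\xi$ is known to the workers and the server, so the maps may be correlated in any way. The error of the system is
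\[
\textstyle\Err(a)=\E\norm{\frac1n\sum_i\cC_i(a_i)-\bar a}^2 .
\]
Following \citet{szlendak}, for $A\ge B\ge0$ the system is in $\UU(A,B)$ if it satisfies the \emph{AB inequality}
\begin{equation}\label{eq:AB}
\Err(a)\le (A-B)\Sq(a)+B\Var(a)\qquad\text{for all }a .
\end{equation}
The systems in $\IV(C)=\UU(C,C)$ are the \emph{input variance compressors}. We measure the cost of a system in two ways.

\begin{definition}[$K$ floats]\label{def:float}
A system sends $K$ floats if, for every $i$ and $\xi$, the range of $\cC_i(\cdot,\xi)$ is covered by countably many Lipschitz images of subsets of $\R^K$.
\end{definition}

This covers linear sketches and sparsifiers whose support depends on the input. More generally, it covers any encoder that sends $K$ real numbers and any finite string of bits to a decoder that is locally Lipschitz in the real numbers.

\begin{definition}[$b$ bits]\label{def:bits}
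A system sends $b$ bits if each $\cC_i(x)$ is a function of $\xi$, $\norm x$ and a message $M_i=M_i(x,\xi)$. The message lies in a prefix-free binary code that may depend on $i$ and $\xi$, and its expected length is at most $b$ for every $x$. We also require $\sup_{\norm x=1}\E\norm{\cC_i(x)}^2<\infty$.
\end{definition}

The norm is transmitted for free, which only strengthens the lower bounds. Our constructions use messages of fixed length.

\subsection{A short account of earlier work}

Perm$K$ belongs to $\IV(1)$ when $K=d/n$, and to $\IV(\frac{d-1}{n-1})$ when $K=1$ and $d\mid n$ \citep[Theorems 1 and 2]{szlendak}. We know of no earlier lower bound for input variance compressors, or for (\ref{eq:AB}) with $B>0$.

For a single unbiased compressor with $r$ bits per coordinate, the best relative variance in high dimension is $1/(4^r-1)$ \citep{safaryan,albasyoni}. For $n$ workers with arbitrary inputs, \citet{suresh17} found the minimax error up to constant factors. \citet{suresh22} proposed to anticorrelate the rounding errors of the workers. With $O(d)$ bits, on unit vectors of variance $v$, this gives error $O(\sqrt v/n+1/n^2)$. Their lower bounds are one-dimensional, and cover quantizers that use a constant number of bits or whose cells are intervals. \citet{panferov} combined this idea with Perm$K$ and \marina\ and analyzed it on equal inputs. \citet{vardhan} give further collaborative schemes.

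A different line of work lets the server decode the messages with side information \citep{davies,mayekar} or jointly \citep{viswanathan}. Such schemes do not have the form $\frac1n\sum_i\cC_i(a_i)$. The closest relative of our bit bounds is due to \citet{caiwei}. They showed that non-interactive Gaussian mean estimation pays a logarithmic factor when the variance is \emph{unknown}. We show that averaging systems pay such a factor even when the variance is known, and we find the exact constant.

\subsection{Summary of contributions}

\textbf{(a) The exact input variance constant.} Theorem~\ref{thm:float} gives the least $C$ for which a $K$-float system lies in $\IV(C)$, for all $n,d,K$. The optimum is linear and extends Perm$K$ from coordinate blocks to subspaces.

\textbf{(b) The exact error at a given input variance.} Theorem~\ref{thm:lower} is a lower bound for every $b$-bit system in every dimension. Theorem~\ref{thm:minimax} matches it, constant included, outside an explicit set of gaps (Table~\ref{tbl:main}). The matching scheme rounds independently on different workers, so anticorrelated rounding adds nothing there.

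\textbf{(c) The cost of the AB inequality.} Theorem~\ref{thm:AB} bounds the number of bits needed for each pair $(A,B)$ and identifies the pairs for which the bound is exact.

\textbf{(d) The best guarantee for \marina.} Theorem~\ref{thm:marina} optimizes the bound of \citet{szlendak} over all systems, at every Hessian variance.

\begin{table}[t]
\centering
\caption{Error on unit vectors of variance $v$, with a constant number $r$ of bits per coordinate, as $d\to\infty$. The orders in the last two rows hold for small $v\ge 2^{-nr}$. The sharp expression is (\ref{eq:F}).}
\label{tbl:main}
\medskip
\begin{tabular}{lll}
Compressors & Error & Reference\\ \hline
Independent quantizers & $\Theta(1/n)$ & \citet{suresh17}\\
Anticorrelated rounding & $O(\sqrt v/n+1/n^2)$ & \citet{suresh22}\\
Quantized Frame$K$ & $O(v\log(1/v)/n)$ & Theorem~\ref{thm:minimax}\\
Every system & $\Omega(v\log(1/v)/n)$ & Theorems~\ref{thm:lower} and~\ref{thm:minimax}\\
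\end{tabular}
\end{table}

\section{Beyond Coordinates: The Best Input Variance Compressors}

\subsection{Sums of projections}

In Perm$K$, every direction of $\R^d$ is reported by the same number $m=nK/d$ of workers. With subspaces in place of coordinates, such an even covering can exist for fractional $m$ too, but not for every $m$. Let $\Sigma_n$ be the set of reals $m$ such that $mI$ is a sum of $n$ orthogonal projections on some nonzero Hilbert space.

\begin{fact}[\citealp{krs}]\label{fact:krs}
We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $n\ge4$ let $\Phi(x)=\frac{n-x}{n-1-x}$. Then $\Sigma_n$ is the union of three sets: the interval $\{x:x^2-nx+n\le0\}$; the increasing sequence $0,1,\Phi(0),\Phi(1),\Phi(\Phi(0)),\Phi(\Phi(1)),\dots$, which tends to the left end of the interval; and the image of this sequence under $x\mapsto n-x$. For rational $m\in\Sigma_n$, the Hilbert space can be taken finite-dimensional.
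\end{fact}

So $\Sigma_n$ is closed, and it contains the integers $0,\dots,n$ and the interval $[2,n-2]$. We call the components of $[1,n]\setminus\Sigma_n$ \emph{gaps}. Let $h_n:[1,n]\to[\frac1n,1]$ be the continuous function that equals $1/m$ on $\Sigma_n\cap[1,n]$ and is affine on each gap. It is convex and strictly decreasing. Put
\[
\kappa_n=1+\frac1{4n(n-1)} .
\]

\begin{lemma}\label{lem:frames}
Below, $P_1,\dots,P_n$ are orthogonal projections on $\R^d$ and $S=\sum_iP_i$.
\begin{enumerate}
\item[(i)] $1\le m\,h_n(m)\le\kappa_n$ for all $m\in[1,n]$.
\item[(ii)] If $K\le d\le nK$, the minimum of $\frac1d\tr S^{-1}$ over projections of rank $K$ is $h_n(nK/d)$.
\item[(iii)] $\norm{S-mI}_F^2\ge d\,\mathrm{dist}(m,\Sigma_n)^2$ for all $m$ and projections of any ranks.
\end{enumerate}
\end{lemma}

\subsection{Frame$K$: permuted subspaces}

\begin{definition}[Frame$K$]
Let $K\le d\le nK$, and let $P_1,\dots,P_n$ attain the minimum in Lemma~\ref{lem:frames}(ii). Draw independently a uniform permutation $\pi$ of $\{1,\dots,n\}$ and a uniform orthogonal matrix $U$. Set
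\[
\cC_i(x)=n\,U^\top S^{-1}P_{\pi_i}Ux .
\]
\end{definition}

If $d=nK$, or if $K=1$ and $d\mid n$, we can use coordinate projections and obtain Perm$K$ in a random basis. Permuting a fixed family of maps is an idea of \citet[Appendix K]{szlendak}. Families with $S=mI$ are known as tight fusion frames, and their optimality for linear estimation in noise is due to \citet{kutyniok}.

\subsection{Nonlinear compressors do no better}

\begin{theorem}\label{thm:float}
Let $1\le K\le d$. If $nK<d$, no $K$-float system is an input variance compressor. Otherwise, the least $C$ for which a $K$-float system lies in $\IV(C)$ is
\[
C^\star=\frac{n\,h_n(nK/d)-1}{n-1},
\]
and Frame$K$ attains it. In particular $C^\star\ge\frac{d/K-1}{n-1}$, with equality if and only if $nK/d\in\Sigma_n$.
\end{theorem}

Thus both constants of Perm$K$ are optimal. The proof shows that the input variance property forces the compressors to be weakly differentiable, and then bounds their Jacobians.

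For $K=1$ and any $n\ge d$ we have $n/d\in\Sigma_n$, so $C^\star=\frac{d-1}{n-1}$. When $d\nmid n$, this improves the construction in Appendix I of \citet{szlendak}. For $n=2d-1$, the constant drops from $1$ to $1/2$.

\section{The Price of Correlation in Bits}

\subsection{Quantized Frame$K$}

\begin{lemma}\label{lem:upper}
Fix $n$, $m\in[1,n]$ and $w>0$, and let $K=\lceil md/n\rceil$. Frame$K$, combined with independent vector quantizers of fixed length at most $wK$, gives a system with
\[
\Err(a)\le\left(\frac{h_n(m)}{4^w-1}+o(1)\right)\Sq(a)+\frac{n\,h_n(m)-1}{n-1}\Var(a),
\]
where $o(1)\to0$ as $d\to\infty$, uniformly in $a$.
\end{lemma}

The quantizers are random spherical codes, as in \citet{albasyoni}. A budget of $r$ bits per coordinate allows $w=nr/m$ bits per transmitted number. Since $h_n(m)=1/m$ outside the gaps, the lemma leads to the function
\begin{equation}\label{eq:F}
F(r,v)=\min_{1\le m\le n}\left\{\frac{1}{m\,(4^{nr/m}-1)}+\frac{n/m-1}{n-1}\,v\right\}.
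\end{equation}

\subsection{A matching lower bound}

For $\rho\in(0,1)$ define a distribution $\mu_\rho$ on $n$-tuples $X$ of unit vectors. Draw $\theta$ uniformly from the sphere. Run $n$ independent spherical Brownian motions from $\theta$, up to the fixed time at which their positions satisfy $\E[X_i\mid\theta]=\sqrt\rho\,\theta$. Then $\E\inp{X_i}{X_j}=\rho$ for $i\ne j$, and
\[
v_\rho:=\E\Var(X)=\tfrac{n-1}{n}(1-\rho).
\]

\begin{theorem}\label{thm:lower}
For all $n,d\ge2$ and $\rho\in(0,1)$, every $b$-bit system satisfies
\[
\E_{X\sim\mu_\rho}\Err(X)\ \ge\ F\!\left(\frac b{d-1},\,v_\rho\right).
\]
\end{theorem}

The system may be designed for the given $\rho$. The proof nevertheless tests it on the whole family. Let $V(\rho)$ be the variance of the averaged message given $\theta$ and $\xi$. The Cram\'er--Rao inequality shows that a small $V(\rho)$ requires much Fisher information about $\theta$, a familiar step in distributed estimation \citep{viswanathan,barnes}. De Bruijn's identity \citep{stam} adds up this information over $\rho$, and gives $nb\ln2\ge\frac{d-1}2\int_0^1 d\rho/V(\rho)$. Finally, because the server averages, $V$ is \emph{concave}. It lies below its tangent at the given $\rho$, and tangents of slope $-1/m$ give exactly the terms in (\ref{eq:F}).

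Let $\cE_d(r,v)$ be the infimum, over $rd$-bit systems, of $\sup\{\Err(a):\Sq(a)\le1,\ \Var(a)\le v\}$.

\begin{theorem}\label{thm:minimax}
For all $n\ge2$ and $r,v>0$,
\[
F(r,v)\le\liminf_{d\to\infty}\cE_d(r,v)\le\limsup_{d\to\infty}\cE_d(r,v)\le F(r/\kappa_n,v).
\]
If the minimizer in (\ref{eq:F}) lies in $\Sigma_n$, then $\cE_d(r,v)\to F(r,v)$.
\end{theorem}

\subsection{When correlation helps}\label{sec:when}

Put $t=\frac n{n-1}v$. For unit vectors of variance $v$, the mean cosine between two different inputs is $1-t$. With $y=(nr/m)\ln4$ and $g(y)=y/(e^y-1)$, formula (\ref{eq:F}) becomes
\[
F(r,v)=\min_{r\ln4\le y\le nr\ln4}\ \frac{g(y)+ty}{nr\ln4}-\frac tn .
\]
The function $g(y)=\frac y2\coth\frac y2-\frac y2$ is strictly convex, and $-g'$ decreases from $\frac12$ to $0$. So the best $y$ solves $-g'(y)=t$, unless it is an endpoint. Away from the endpoints, \emph{the best word length $w=y/\ln4$ depends only on how similar the inputs are}. Additional bits should buy more coordinates at the same precision.

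\textbf{Dissimilar inputs.} If $t\ge -g'(r\ln4)$, the minimizer is $m=n$ and $F=\frac1{n(4^r-1)}$. This is the error of independent quantizers, so no correlation helps. The condition holds for every $r$ once $t\ge\frac12$. For $r=1$ it says that the mean cosine is at most $1-\frac{4\ln4-3}9\approx0.717$.

\textbf{Similar inputs.} If $0<t<-g'(r\ln4)$ and $n$ is large, the minimizer lies in $[2,n-2]$, and correlation strictly helps. As $t\to0$ with $r$ fixed and $t\ge2^{-nr}$, the relation $-g'(y)\sim ye^{-y}$ gives
\[
w\sim\tfrac12\log_2(1/t),\qquad F(r,v)\sim\frac{t\log_2(1/t)}{2nr}.
\]

\subsection{Which constants $A$ and $B$ are possible}

For $A>B\ge0$ define
\begin{equation}\label{eq:R}
m_B=\max\left\{1,\frac n{1+(n-1)B}\right\},\qquad
R(A,B)=\frac{m_B}{2n}\log_2\left(1+\frac1{m_B(A-B)}\right).
\end{equation}
Let $b_d(A,B)$ be the infimum of those $b$ for which $\UU(A,B)$ contains a $b$-bit system.

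\begin{theorem}\label{thm:AB}
Let $n\ge2$ and $A>B\ge0$.
\begin{enumerate}
\item[(i)] $b_d(A,B)\ge(d-1)R(A,B)$ for every $d\ge2$.
\item[(ii)] $\limsup_{d}b_d(A,B)/d\le\kappa_nR(A,B)$. If $m_B\in\Sigma_n$, then $b_d(A,B)/d\to R(A,B)$.
\item[(iii)] If $m_B\notin\Sigma_n$, then $\liminf_d b_d(A,B)/d>R(A,B)$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the gaps belong to the problem and not only to our construction. Its proof extracts $n$ projections with nearly scalar sum from any system that nearly meets the bound.

Letting $A\downarrow B$ in (i) shows that no input variance compressor sends finitely many bits.\footnote{The composition rule in Appendix H of \citet{szlendak} cannot hold for all $(A,B)$ as stated. For identity maps, where $A=B=0$, it would make quantization lossless. We do not use it.} For $B=0$, part (i) says that $A\ge\frac1n(4^{b/(d-1)}-1)^{-1}$. So the decay $1/n^2$, which \citet{panferov} prove on equal inputs, cannot extend to all inputs.

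\section{The Best Communication Guarantee for \marina}

Let $f=\frac1n\sum_if_i$ be bounded below, let $\Delta^0=f(x^0)-\inf f$, and let $L_->0$ be the Lipschitz constant of $\nabla f$. Let $L_+$ and $L_\pm$ be the least constants such that the vectors $a_i=\nabla f_i(x)-\nabla f_i(x')$ always satisfy $\Sq(a)\le L_+^2\norm{x-x'}^2$ and $\Var(a)\le L_\pm^2\norm{x-x'}^2$. We assume that they are finite. The number $L_\pm^2$ is the Hessian variance.

\marina\ \citep{gorbunov} sends full gradients with probability $p$, and compressed gradient differences otherwise. \citet[Lemma 2 and Theorem 4]{szlendak} prove that $\max\{L_-^2,L_\pm^2\}\le L_+^2\le L_-^2+L_\pm^2$, and that a system in $\UU(A,B)$ yields $\E\norm{\nabla f(\hat x)}^2\le\varepsilon$ after
\begin{equation}\label{eq:T}
T=\frac{2\Delta^0}\varepsilon\left(L_-+\sqrt{\frac{1-p}p}\,\widehat L\right)\ \text{rounds},\qquad \widehat L^2=(A-B)L_+^2+BL_\pm^2 .
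\end{equation}
We charge $32d$ bits for a full gradient. Let $N$ be the infimum of $(32dp+(1-p)b)\,T$ over $p\in(0,1]$ and all $(b,A,B)$ for which $\UU(A,B)$ contains a $b$-bit system. Let $N_0$ be the same infimum restricted to $B=0$, as in the analysis of independent compressors.

\begin{theorem}\label{thm:marina}
Every $b$-bit system in $\UU(A,B)$ has $\widehat L^2\ge L_+^2F\big(\frac b{d-1},L_\pm^2/L_+^2\big)$. Moreover, with $\Lambda=\ln\big(1+\min\{n,L_+^2/L_\pm^2\}\big)$,
\[
N=\Theta\left(\frac{\Delta^0}\varepsilon\min\left\{dL_-,\ \frac{d\Lambda}nL_-+\frac{d\sqrt\Lambda}{\sqrt n}L_\pm\right\}\right),\qquad
N_0=\Theta\left(\frac{\Delta^0}\varepsilon\min\left\{dL_-,\ \frac d{\sqrt n}L_+\right\}\right).
\]
The hidden constants are absolute. The lower bounds hold for all $d\ge2$, and the upper bounds for all $d$ above a threshold that depends only on $n$.
\end{theorem}

\textbf{Zero Hessian variance.} Here $N_0/N=\Theta(\sqrt n/\log n)$. Perm$K$ with $\Theta(\log n)$ bits per transmitted number achieves this ratio, and no system achieves more.

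\textbf{Large Hessian variance.} If $L_\pm^2\ge L_+^2/2$, then by Section~\ref{sec:when} independent quantizers minimize $\widehat L$ as $d\to\infty$, at every budget.

\textbf{What remains open.} Theorem~\ref{thm:marina} concerns the guarantee (\ref{eq:T}). It is not a lower bound for all optimization methods. Our bit-optimal constructions need $d$ large compared with $n$, and use codebooks of exponential size. Inside the gaps we determine the cost in floats exactly, but the cost in bits only up to the factor $\kappa_n$.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:frames}}

\textbf{Part (i).} On a gap $(m_1,m_2)$ we have $h_n(m)=\frac{m_1+m_2-m}{m_1m_2}$, and hence $1\le mh_n(m)\le\frac{(m_1+m_2)^2}{4m_1m_2}$. So it suffices to show that $m_2/m_1\le\frac n{n-1}$. This is clear for $n\le3$.

For $n\ge4$, the set $\Sigma_n$ contains the points $1,\frac n{n-1},\frac{n-1}{n-2}$ and the interval $[\frac n{n-2},\frac n2]$. The consecutive ratios are $\frac n{n-1}$, $\frac{(n-1)^2}{n(n-2)}$ and $\frac n{n-1}$, all at most $\frac n{n-1}$. The gaps in $[\frac n2,n-1]$ are mirror images of those in $[1,\frac n2]$, and have smaller ratios. The last gap is $(n-1,n)$.

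\textbf{The lower bounds in (ii) and (iii).} We use the variational argument of \citet{casazza}. Let $\varphi(x)=1/x$, with $\varphi(0)=\infty$, or $\varphi(x)=(x-m)^2$. Minimize $\tr\varphi(S)$ over the compact set of projections of the given ranks. For skew-symmetric $Z$, replace $P_i$ by $e^{sZ}P_ie^{-sZ}$ and differentiate at $s=0$. At a minimizer this gives $\tr(Z[P_i,\varphi'(S)])=0$. The commutator is itself skew-symmetric, so it vanishes.

Since $\varphi'$ is injective, each eigenspace of $S$ is invariant under all $P_i$. Hence all eigenvalues $\lambda_j$ of $S$ lie in $\Sigma_n$. This proves (iii). For $\varphi(x)=1/x$ the eigenvalues are positive, so they are at least $1$. By convexity, $\frac1d\sum_j1/\lambda_j=\frac1d\sum_jh_n(\lambda_j)\ge h_n(nK/d)$.

\textbf{Attainment in (ii).} Suppose that $nK/d$ lies in a gap $(m_1,m_2)$. Write $m_l=p_l/q_l$ in lowest terms. Then $p_2q_1-p_1q_2=1$. For $n\le3$ this is checked directly. For $n\ge4$ it holds for the intervals $(0,1)$ and $(1,\frac n{n-1})$, and it is preserved by $\Phi$ and by $x\mapsto n-x$, which are integer M\"obius maps of determinant $\pm1$. So $(nK,d)=u_1(p_1,q_1)+u_2(p_2,q_2)$ for positive integers $u_1,u_2$. Put $d_l=u_lq_l$. If instead $nK/d\in\Sigma_n$, put $m_1=m_2=nK/d$, $d_1=d$ and $d_2=0$. In both cases
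\[
d_1+d_2=d,\qquad m_1d_1+m_2d_2=nK,\qquad d_1/m_1+d_2/m_2=d\,h_n(nK/d).
\]
It remains to find projections of rank $K$ whose sum has $d_l$ eigenvalues equal to $m_l$, for $l=1,2$.

By Fact~\ref{fact:krs}, $m_lI$ is a sum of $n$ projections on a finite-dimensional space, which we regard as real. Taking the direct sum of the $n$ cyclic relabelings makes the ranks equal. Further direct sums solve our problem with $(d_1,d_2,K)$ replaced by $(jd_1,jd_2,jK)$, for some integer $j\ge1$.

To remove $j$ we use the solution of Horn's problem, as \citet{bownik} do for tight fusion frames. The result is due to \citet{klyachko} and \citet{knutson}; see \citet[Section 10]{fulton} for real matrices and several summands. \emph{Let $\lambda^1,\dots,\lambda^n,\nu$ be partitions with at most $k$ parts. There are real symmetric $k\times k$ matrices with spectra $\lambda^1,\dots,\lambda^n$ whose sum has spectrum $\nu$ if and only if the Schur function $s_\nu$ occurs in $s_{\lambda^1}\cdots s_{\lambda^n}$.}

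Call $(\lambda,\nu)$ feasible if $s_\nu$ occurs in $s_\lambda^n$. Feasibility is unchanged when both partitions are transposed, by the standard involution on symmetric functions. By the quoted theorem, it is also unchanged when all parts are multiplied by $j$. Transposing, multiplying by $j$ and transposing again repeats every part $j$ times. So a pair is feasible if and only if its $j$-fold repetition is. Apply this to the desired spectra of $P_i$ and $S$, multiplied by a common denominator of $m_1$ and $m_2$. \qed

\subsection{Proof of Theorem~\ref{thm:float}}

When $nK\ge d$, write $h=h_n(nK/d)$.

\textbf{Upper bound.} Let $W_i=U^\top S^{-1}P_{\pi_i}U$. Then $\sum_iW_i=I$ and $\E W_i=I/n$, so Frame$K$ is unbiased. Since $\sum_j\tr(P_jS^{-2}P_j)=\tr S^{-1}$, we have $\E W_i^\top W_i=\frac hnI$. By exchangeability, $\E W_i^\top W_j=\frac{1-h}{n(n-1)}I$ for $i\ne j$. Therefore
\begin{equation}\label{eq:linear}
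\Err(a)=h\Sq(a)+\frac{1-h}{n-1}\left(n\norm{\bar a}^2-\Sq(a)\right)-\norm{\bar a}^2=\frac{nh-1}{n-1}\Var(a).
\end{equation}

\textbf{Lower bound, step 1: regularity.} Take a $K$-float system in $\IV(C)$, and put $G_i(x)=\cC_i(x)-x$. Equal inputs show that $\sum_iG_i(x)=0$ almost surely, for each $x$. Now give $x+z$ to worker $i$ and $x$ to the others. These inputs have variance $\frac{n-1}{n^2}\norm z^2$, so
\[
\E\norm{G_i(x+z)-G_i(x)}^2\le(n-1)C\norm z^2 .
\]
By Fubini's theorem, almost surely each $G_i$ is locally square integrable and $\sum_iG_i=0$ almost everywhere. Let $\Omega=(0,1)^d$, and let $e_j$ be a standard basis vector. By Fatou's lemma,
\[
\E\liminf_{k\to\infty}\int_\Omega k^2\norm{G_i(x+e_j/k)-G_i(x)}^2dx\le(n-1)C .
\]
So, almost surely, a subsequence of these difference quotients that attains the lower limit converges weakly in $L^2(\Omega)$. Its limit is the weak derivative $\partial_jG_i$. Hence $G_i\in W^{1,2}(\Omega)$ almost surely, and
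\begin{equation}\label{eq:sob}
\E\int_\Omega\norm{\nabla G_i}_F^2\,dx\le(n-1)Cd .
\end{equation}

\textbf{Step 2: rank.} Fix such a seed. We claim that $\nabla\cC_i$ has rank at most $K$ almost everywhere on $\Omega$. Outside a set of arbitrarily small measure, a Sobolev map and its weak Jacobian agree with a $C^1$ map and its Jacobian \citep[Section 6.6]{evans}. If the claim failed, $\cC_i$ would agree with a $C^1$ map on a set of positive measure on which one fixed $(K+1)\times(K+1)$ minor of that map's Jacobian is nonzero.

By Fubini's theorem, some slice parallel to the $K+1$ input coordinates of the minor meets this set in positive measure. By the area formula, the range of $\cC_i$, projected to the $K+1$ output coordinates of the minor, then contains a set of positive measure. This contradicts Definition~\ref{def:float}, since Lipschitz images of subsets of $\R^K$ are null in $\R^{K+1}$.

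\textbf{Step 3: the Jacobians.} At almost every point of $\Omega$, the matrices $W_i=\nabla\cC_i/n$ have rank at most $K$ and sum to $I$. This forces $nK\ge d$. Choose projections $P_i$ of rank $K$ with $P_iW_i=W_i$. Their ranges span $\R^d$, so $S=\sum_iP_i$ is invertible. By Cauchy--Schwarz,
\[
\tr S^{-1}=\sum_i\tr(S^{-1}P_iW_i)\le\big(\tr S^{-1}\big)^{1/2}\Big(\sum_i\norm{W_i}_F^2\Big)^{1/2}.
\]
Lemma~\ref{lem:frames}(ii) now gives $\sum_i\norm{W_i}_F^2\ge dh$. Thus
\[
\sum_i\norm{\nabla G_i}_F^2=n^2\sum_i\norm{W_i}_F^2-nd\ge nd(nh-1).
\]
Comparing with (\ref{eq:sob}), summed over $i$, gives $(n-1)C\ge nh-1$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

\textbf{The quantizer.} Fix $\delta>0$. For large $K$ we build an unbiased quantizer $\cQ$ on the unit ball of $\R^K$ that uses at most $wK$ bits, commutes in law with orthogonal maps, and satisfies
\begin{equation}\label{eq:Q}
\E\norm{\cQ(x)-x}^2\le\frac{\norm x^2}{4^w-1}+\delta .
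\end{equation}
Take $0<w'<w$, and $\phi\in(0,\frac\pi2)$ with $\sin\phi=2^{-w'}$. Let $\mathrm{vol}_K$ denote the volume of the unit ball of $\R^K$. A cap of angular radius $\phi$ has area at least $\mathrm{vol}_{K-1}\sin^{K-1}\phi$, and the sphere has area $K\,\mathrm{vol}_K\le2K\,\mathrm{vol}_{K-1}$. So the cap has probability at least $2^{-w'K}/(2K)$.

Use the seed to draw $\lceil2K^22^{w'K}\rceil$ independent uniform unit vectors. For $x\ne0$, let $z$ be the first of them within angle $\phi$ of $x$. Let $z=0$ if there is none, which has probability at most $e^{-K}$. By symmetry $\E z=cx/\norm x$ for a constant $c\ge(1-e^{-K})\cos\phi$. Independently, round $\norm x$ without bias to an adjacent multiple $\hat s$ of $1/K$. Put $\cQ(x)=\hat sz/c$ and $\cQ(0)=0$. This quantizer is unbiased, uses $w'K+O(\log K)$ bits, and satisfies
\[
\E\norm{\cQ(x)}^2\le\frac{\norm x^2+K^{-2}}{(1-e^{-K})^2(1-4^{-w'})}.
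\]
For $w'$ close to $w$ and $K$ large, this gives (\ref{eq:Q}).

\textbf{The system.} Let the $\cQ_i$ be independent copies of $\cQ$ on the ranges of the $P_{\pi_i}$. Set $\cC_i(0)=0$ and
\[
\cC_i(x)=n\norm x\,U^\top S^{-1}\cQ_i\big(P_{\pi_i}Ux/\norm x\big).
\]
Given $(U,\pi)$, the errors $\chi_i$ of the quantizers are independent and centered. So they add $\sum_i\norm{a_i}^2\E\norm{S^{-1}\chi_i}^2$ to (\ref{eq:linear}). Given $\pi$ alone, the law of $\chi_i$ is invariant under orthogonal maps of the range of $P_{\pi_i}$. Hence $\E[\chi_i\chi_i^\top\mid\pi]=\epsilon P_{\pi_i}/K$, where $\epsilon\le\frac{K/d}{4^w-1}+\delta$. The added error is
\[
\Sq(a)\,\frac\epsilon K\tr S^{-1}\le\Sq(a)\,h_n(nK/d)\left(\frac1{4^w-1}+n\delta\right).
\]
Finally, $h_n(nK/d)\le h_n(m)$, and $\delta$ was arbitrary. \qed

\subsection{An information inequality on the sphere}

Information is measured in nats. Let $\sigma$ be the uniform distribution on the unit sphere, and let $(H_u)_{u\ge0}$ be the semigroup generated by the Laplace--Beltrami operator. For $u>0$, its kernel $k_u(\theta,x)$ with respect to $\sigma$ is smooth, symmetric and strictly positive. The operator $H_u$ multiplies spherical harmonics of degree $l$ by $e^{-l(l+d-2)u}$. We always tie $u$ to $\rho$ by
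\[
\rho=e^{-2(d-1)u}.
\]
Under $\mu_\rho$ we have $\theta\sim\sigma$, and given $\theta$ the $X_i$ are independent with density $k_u(\theta,\cdot)$. The seed is independent of $(\theta,X)$. Each $X_i$ is uniform, and the laws for different $\rho$ have bounded densities with respect to each other.

In this subsection only, we allow $n\ge1$, randomized encoders and joint decoding. The messages $M_i$ are drawn independently from countable sets with probabilities $q_i(\cdot\mid X_i,\xi)$. The estimate $\hat a$ is a square integrable function of $M=(M_1,\dots,M_n)$ and $\xi$, with $\E[\hat a\mid X]=\bar X$. Neither the $q_i$ nor $\hat a$ changes with $\rho$. Put $Y=\hat a-\E[\hat a\mid\theta,\xi]$ and $V(\rho)=\E\norm Y^2$. By unbiasedness,
\begin{equation}\label{eq:V}
V(\rho)+\E\norm{\E[\hat a\mid\theta,\xi]-\sqrt\rho\,\theta}^2=\E\norm{\hat a-\sqrt\rho\,\theta}^2=\E\norm{\hat a-\bar X}^2+\frac{1-\rho}n .
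\end{equation}
With $\nabla$ the gradient on the sphere, define
\[
Z_i=\frac{\nabla_\theta\ln k_u(\theta,X_i)}{(d-1)\sqrt\rho},\qquad \zeta_i=\E[Z_i\mid M_i,\theta,\xi],\qquad J(\rho)=\sum_i\E\norm{\zeta_i}^2 .
\]

\begin{lemma}\label{lem:info}
For every $\rho\in(0,1)$:
\begin{enumerate}
\item[(i)] $\E[Z_i\mid X_i]=X_i$, \ $\sum_i\E\inp Y{\zeta_i}=1$, \ and \ $J(\rho)\ge1/V(\rho)$;
\item[(ii)] $\displaystyle\sum_iI(X_i;M_i\mid\xi)\ge\sum_iI(X_i;M_i\mid\theta,\xi)=\frac{d-1}2\int_\rho^1J(\rho')\,d\rho'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $Z_i$ is bounded, and $\E[Z_i\mid\theta]=0$. Differentiating $\int x\,k_u(\theta,x)\,d\sigma(x)=\sqrt\rho\,\theta$ along the sphere gives $\E[X_iZ_i^\top\mid\theta]=(I-\theta\theta^\top)/(d-1)$. So $\E\inp{X_i}{Z_i}=1$. By orthogonal invariance, $\E[Z_i\mid X_i]$ is a constant multiple of $X_i$, and therefore equals $X_i$.

Given $(\theta,\xi)$, the pairs $(X_i,M_i)$ are independent. So the $\zeta_i$ are conditionally independent and centered, and $\zeta_i=\E[Z_i\mid M,\theta,\xi]$. It follows that
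\[
\E\inp Y{\zeta_i}=\E\inp{\hat a}{Z_i}=\E\inp{\bar X}{Z_i}=1/n .
\]
Summing over $i$ and using Cauchy--Schwarz gives $1\le V\,\E\norm{\sum_i\zeta_i}^2=VJ$.

(ii) The inequality holds because $\theta\to X_i\to M_i$ is a Markov chain given $\xi$. For the equality, fix $i$, $\xi$ and a message $z$ of positive probability. Let $\psi_s=H_s\,q_i(z\mid\cdot,\xi)$. The contribution of $z$ to $I(X_i;M_i\mid\theta)$ is
\[
\int\psi_0\ln\psi_0\,d\sigma-\int\psi_u\ln\psi_u\,d\sigma=\int_0^u\!\!\int\psi_s\norm{\nabla\ln\psi_s}^2d\sigma\,ds .
\]
Here we used the heat equation and integration by parts for $s>0$, and the fact that the bounded functions $\psi_s$ tend to $\psi_0$ in $L^2$ as $s\to0$.

Under $\mu_{\rho'}$ with $\rho'=e^{-2(d-1)s}$, the probability of $M_i=z$ given $\theta$ is $\psi_s(\theta)$. On this event, Bayes' rule gives $\nabla\ln\psi_s(\theta)=(d-1)\sqrt{\rho'}\,\zeta_i$. Now sum over $z$ and $i$, average over $\xi$, and substitute $|ds|=d\rho'/(2(d-1)\rho')$. All terms are nonnegative, so Tonelli's theorem applies.
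\end{proof}

The leftmost quantity in (ii) does not depend on $\rho$, so we may let $\rho\to0$. We record two consequences. For a $b$-bit system, Kraft's inequality gives $H(M_i\mid\xi)\le b\ln2$, and so
\begin{equation}\label{eq:budget}
nb\ln2\ \ge\ \frac{d-1}2\int_0^1J(\rho)\,d\rho\ \ge\ \frac{d-1}2\int_0^1\frac{d\rho}{V(\rho)} .
\end{equation}
For $n=1$, if $\E\norm{\hat a-X_1}^2\le\omega$, then (\ref{eq:V}) gives $V(\rho)\le\omega+1-\rho$. Hence
\begin{equation}\label{eq:single}
I(X_1;M_1\mid\xi)\ge\frac{d-1}2\ln\left(1+\frac1\omega\right),
\end{equation}
which is a mutual information form of the bound of \citet{safaryan}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Concavity.} Let $\hat a=\frac1n\sum_i\cC_i(X_i)$. For fixed $\xi$, expand $\cC_i/n=\sum_{l\ge0}\phi_{il}$ on the sphere into vector-valued spherical harmonics of degree $l$. Write $\phi_{i1}(x)=W_ix$. Unbiasedness gives $\E\tr W_i/d=\E\inp{\cC_i(X_i)/n}{X_i}=1/n$.

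Let $Y_i=\frac1n\big(\cC_i(X_i)-\E[\cC_i(X_i)\mid\theta,\xi]\big)$. These vectors sum to $Y$, and they are independent and centered given $(\theta,\xi)$. Hence
\begin{equation}\label{eq:spectral}
V(\rho)=\sum_i\E\norm{Y_i}^2=\sum_{l\ge1}c_l(1-\rho^{\alpha_l}),\qquad
c_l=\sum_i\E\!\int\norm{\phi_{il}}^2d\sigma,\qquad \alpha_l=\frac{l(l+d-2)}{d-1}.
\end{equation}
Here $\sum_lc_l<\infty$, $\alpha_1=1$ and $\alpha_l\ge l$. So $V$ is concave and differentiable on $(0,1)$. Moreover,
\[
-V'(\rho)\ge c_1=\sum_i\E\norm{W_i}_F^2/d\ge\sum_i(\E\tr W_i/d)^2=1/n .
\]

\textbf{The tangent.} Denote the given correlation by $\rho_0$, and put $r=b/(d-1)$. Define
\[
D=\E_{\mu_{\rho_0}}\Err(X)+\frac{1-\rho_0}n,\qquad\beta=-V'(\rho_0),\qquad m=\max\{1,1/\beta\},\qquad\eta=D-\frac{1-\rho_0}m .
\]
Then $m\in[1,n]$ and $\E_{\mu_{\rho_0}}\Err(X)=\eta+\frac{n/m-1}{n-1}v_{\rho_0}$. By (\ref{eq:V}) and concavity, $V(\rho)\le D-\beta(\rho-\rho_0)$. Therefore
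\begin{equation}\label{eq:line}
V(\rho)\le\eta+\frac{1-\rho}m\qquad\text{for }\rho\ge\rho_0,\ \text{ and for all }\rho\text{ if }\beta\le1 .
\end{equation}
Since $V\ge0$ and the last integral in (\ref{eq:budget}) is finite, we have $\eta>0$. It remains to prove that $\eta\ge\frac1{m(4^{nr/m}-1)}$, which is the same as
\begin{equation}\label{eq:goal}
nb\ln2\ge\frac{d-1}2\,m\ln\left(1+\frac1{m\eta}\right).
\end{equation}

If $\beta\le1$, this follows by inserting (\ref{eq:line}) into (\ref{eq:budget}).

Suppose that $\beta>1$. Then $m=1$ and $D=\eta+1-\rho_0$. Work under $\mu_{\rho_0}$. Each $M_i$ is a function of $(X_i,\xi)$, and the messages are independent given $(\theta,\xi)$. So
\[
nb\ln2\ge H(M\mid\xi)=I(\theta;M\mid\xi)+\sum_iI(X_i;M_i\mid\theta,\xi).
\]
By Lemma~\ref{lem:info} and (\ref{eq:line}), the last sum is at least $\frac{d-1}2\ln(D/\eta)$. Next, regard $M$ as one randomized message about $\theta$. The estimate $\hat a/\sqrt{\rho_0}$ is unbiased for $\theta$, and by (\ref{eq:V}) its mean squared error is $D/\rho_0$. So (\ref{eq:single}) gives $I(\theta;M\mid\xi)\ge\frac{d-1}2\ln(1+\rho_0/D)$. The two logarithms add up to $\ln\frac{D+\rho_0}\eta=\ln(1+1/\eta)$. This is (\ref{eq:goal}). \qed

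\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\textbf{Upper bounds.} Given $m\in[1,n]$, let $m'$ solve $h_n(m')=1/m$. By Lemma~\ref{lem:frames}(i) we have $m'\le\kappa_nm$, and $m'=m$ if $m\in\Sigma_n$. Apply Lemma~\ref{lem:upper} with $m'$ and any $w<nr/m'$. For large $d$ the system sends at most $rd$ bits. Letting $w\uparrow nr/m'$ gives
\[
\limsup_d\cE_d(r,v)\le\frac1{m(4^{nr/m'}-1)}+\frac{n/m-1}{n-1}\,v .
\]
Both upper bounds follow.

\textbf{Lower bound.} Take an $rd$-bit system whose error is at most $\cE$ whenever $\Sq(a)\le1$ and $\Var(a)\le v$. We first bound its error on arbitrary unit vectors. Let $G_i(x)=\cC_i(x)-x$, and let $x,x'$ be unit vectors with $\norm{x-x'}^2\le v$. The tuple $(x,\dots,x)$ satisfies the constraints, and it still does when its $i$th entry is replaced by $x'$. Hence
\[
\big(\E\norm{G_i(x)-G_i(x')}^2\big)^{1/2}\le2n\sqrt{\cE}.
\]
Any two unit vectors are joined by at most $\lceil\pi/\sqrt v\rceil$ such steps. So $\Err(a)\le c\,\cE$ for all tuples of unit vectors, where $c=(1+2n\lceil\pi/\sqrt v\rceil)^2$ does not depend on $d$.

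Now fix $\rho$ with $v_\rho<v$. For $j\ne i$, the density of $X_j$ given $X_i$ is $k_{2u}(X_i,\cdot)$. The function $x\mapsto\inp{X_i}x^2-1/d$ is a spherical harmonic of degree two. Therefore
\[
\E\inp{X_i}{X_j}^2=\tfrac1d+(1-\tfrac1d)\rho^{2d/(d-1)}\to\rho^2 .
\]
Thus $\inp{X_i}{X_j}\to\rho$ and $\Var(X)\to v_\rho$ in probability. By Theorem~\ref{thm:lower},
\[
F\big(\tfrac{rd}{d-1},v_\rho\big)\le\cE\big(1+c\,\mathrm{Prob}(\Var(X)>v)\big)=\cE\,(1+o(1)),
\]
where $o(1)$ does not depend on the system. Let $d\to\infty$, and then $v_\rho\uparrow\min\{v,\frac{n-1}n\}$. The claim follows because $F$ is continuous and, by Section~\ref{sec:when}, does not depend on $v$ for $v\ge\frac{n-1}n$. \qed

\subsection{Proof of Theorem~\ref{thm:AB}}

Write $m=m_B$, $\eta=A-B$, $R=R(A,B)$ and $\ell(\rho)=\eta+(1-\rho)/m$. Note that $\int_0^1d\rho/\ell(\rho)=2nR\ln2$.

\textbf{Part (i).} If $B\le1$, then (\ref{eq:AB}) and (\ref{eq:V}) give
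\begin{equation}\label{eq:ell}
V(\rho)\le\E\norm{\hat a-\sqrt\rho\,\theta}^2\le\eta+Bv_\rho+\frac{1-\rho}n=\ell(\rho),
\end{equation}
and the claim follows from (\ref{eq:budget}). If $B>1$, give the same uniform unit vector to all workers. The error is at most $\eta$, and we apply (\ref{eq:single}) to the joint message.

\textbf{Part (ii).} Take $m'$ as in Section~\ref{app:minimax}, and any $w>\frac12\log_2(1+\frac1{m\eta})$. For large $d$, the system of Lemma~\ref{lem:upper} with parameters $m'$ and $w$ lies in $\UU(A,B)$. So $\limsup_db_d/d\le(m'/m)R$.

\textbf{Part (iii).} Here $0<B<1$. Suppose that, along a sequence $d\to\infty$, there are $b$-bit systems in $\UU(A,B)$ with $b/d\to R$. We use the notation of Section~\ref{app:lower}, and write $\norm\cdot_*$ for the nuclear norm.

\emph{Step 1: all inequalities are nearly tight.} Lemma~\ref{lem:info}(i) and conditional independence give $\sum_i\E\inp{Y_i}{\zeta_i}=1$. So, at every $\rho$,
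\[
\sum_i\E\norm{Y_i-\ell\zeta_i}^2+(\ell-V)=\ell^2\,(J-1/\ell).
\]
Both terms on the left are nonnegative. By (\ref{eq:budget}), $\int_0^1(J-1/\ell)\,d\rho\to0$. After passing to a subsequence, both terms tend to zero for almost every $\rho$. Call these values of $\rho$ \emph{good}.

\emph{Step 2: the linear parts sum to the identity.} As a function of $\theta$, the degree-one part of $\E[\hat a\mid\theta,\xi]-\sqrt\rho\,\theta$ is $\sqrt\rho\,(\sum_iW_i-I)\theta$. By (\ref{eq:V}) and (\ref{eq:ell}), $\rho\,\E\norm{\sum_iW_i-I}_F^2/d\le\ell-V$. Taking a good $\rho$ and using $\norm\cdot_*\le\sqrt d\norm\cdot_F$ gives
\begin{equation}\label{eq:sumW}
\textstyle\E\norm{\sum_iW_i-I}_*=o(d).
\end{equation}

\emph{Step 3: the nonlinear parts behave like noise.} We have $V(\rho)\le\sum_{l\ge1}c_l=V(0+)\le\ell(0)$. Using good values of $\rho$ near $0$, we get $\sum_{l\ge1}c_l\to\ell(0)$. By (\ref{eq:spectral}), it follows that $\sum_{l\ge1}c_l\rho^{\alpha_l}\to\rho/m$ at every good $\rho$. This sum lies between $c_1\rho$ and $c_1\rho+\ell(0)\rho^2$. Taking $\rho$ small shows that $c_1\to1/m$. Hence
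\begin{equation}\label{eq:high}
\textstyle\sum_{l\ge2}c_l\rho^{\alpha_l}\to0\qquad\text{at every good }\rho .
\end{equation}

\emph{Step 4: the linear parts are nearly scaled projections.} Fix $i$, and a matrix $G=G(\xi)$ of operator norm at most one. Since $\E[Z_i\mid X_i]=X_i$,
\[
\E\inp{GY_i}{\zeta_i}=\E\inp{G\,\cC_i(X_i)/n}{Z_i}=\E\tr(GW_i)/d .
\]
Expanding in harmonics and using (\ref{eq:high}), at a good $\rho$ we also have
\[
\E\inp{GY_i}{Y_i}=(1-\rho)\,\E\tr(GW_iW_i^\top)/d+\nu+o(1),\qquad\nu=\sum_{l\ge2}\E\!\int\inp{G\phi_{il}}{\phi_{il}}\,d\sigma .
\]
By Step 1 and Cauchy--Schwarz, $\E\inp{GY_i}{Y_i}=\ell(\rho)\,\E\inp{GY_i}{\zeta_i}+o(1)$. The error terms are uniform in $G$, and $\nu$ does not depend on $\rho$. Subtracting these relations at two different good values gives $\E\tr\big(G(W_iW_i^\top-W_i/m)\big)=o(d)$, uniformly in $G$. Choosing $G$ by the polar decomposition, we obtain
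\[
\E\|\widetilde W_i\widetilde W_i^\top-\widetilde W_i\|_*=o(d),\qquad\text{where }\widetilde W_i=mW_i .
\]
Let $s_j$ be the singular values of $\widetilde W_i$. The $\ell_1$ distance between the ordered singular values of two matrices is at most their nuclear distance \citep{mirsky}. So $\sum_j|s_j^2-s_j|\le\|\widetilde W_i\widetilde W_i^\top-\widetilde W_i\|_*$. For $s\ge0$ we have $\mathrm{dist}(s^2,\{0,1\})\le3|s^2-s|$, as one checks separately for $s\le\frac12$ and $s\ge\frac12$. Round each eigenvalue of $\widetilde W_i\widetilde W_i^\top$ to the nearer of $0$ and $1$. This gives an orthogonal projection $P_i$ with
\[
\E\|P_i-\widetilde W_i\|_*\le4\,\E\|\widetilde W_i\widetilde W_i^\top-\widetilde W_i\|_*=o(d).
\]

\emph{Conclusion.} Together with (\ref{eq:sumW}), this gives $\E\norm{\sum_iP_i-mI}_*=o(d)$. The matrix inside has operator norm at most $n$, so also $\E\norm{\sum_iP_i-mI}_F^2=o(d)$. By Lemma~\ref{lem:frames}(iii), $\mathrm{dist}(m,\Sigma_n)=0$. Since $\Sigma_n$ is closed, $m\in\Sigma_n$, a contradiction. \qed

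\subsection{Proof of Theorem~\ref{thm:marina}}

Take a $b$-bit system in $\UU(A,B)$. Put $m=m_B$, $r=b/(d-1)$ and $y=(nr/m)\ln4$. Theorem~\ref{thm:AB}(i) and (\ref{eq:R}) give
\begin{equation}\label{eq:ABy}
A-B\ge\frac1{m(e^y-1)},\qquad B\ge\frac{n/m-1}{n-1}.
\end{equation}
This proves the bound on $\widehat L$.

In the rest of the proof we drop the factor $2\Delta^0/\varepsilon$, and $\gtrsim$ hides absolute constants. Put $\tau=\max\{1/n,L_\pm^2/L_+^2\}\le1$. Then $\Lambda=\ln(1+1/\tau)\ge\ln2$ and $\tau\le2e^{-\Lambda}$.

\textbf{Lower bounds.} If $p\ge\frac12$ or $r\ge\frac1{16}$, a round costs $\gtrsim d$ bits, and the total is $\gtrsim dL_-$. Otherwise, a round costs at least $b/2$, and at least $2\sqrt{32db\,p(1-p)}$. So the total is $\gtrsim bL_-+\sqrt{db}\,\widehat L$. Since $b=\frac{(d-1)my}{n\ln4}$, the bounds (\ref{eq:ABy}) give
\[
b\gtrsim\frac dn\,y,\qquad b\widehat L^2\gtrsim\frac dn\left(g(y)L_+^2+y\,\frac{n-m}{n-1}L_\pm^2\right).
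\]

If $y\ge\Lambda/4$, then $m=nr\ln4/y\le n/2$, and the total is $\gtrsim\frac{d\Lambda}nL_-+\frac{d\sqrt\Lambda}{\sqrt n}L_\pm$.

If $y<\Lambda/4$, we use $g(y)\ge e^{-y}$. The total is then
\[
\gtrsim\frac d{\sqrt n}e^{-\Lambda/8}L_+\gtrsim\frac d{\sqrt n}\big(\Lambda+\sqrt\Lambda\big)\sqrt\tau\,L_+\ge\frac{d\Lambda}nL_-+\frac{d\sqrt\Lambda}{\sqrt n}L_\pm .
\]

For $B=0$ we have $m=n$ and $y=r\ln4<1$. So $g(y)\gtrsim1$, and the total is $\gtrsim dL_+/\sqrt n$.

\textbf{Upper bounds.} The choice $p=1$ costs $O(dL_-)$. For $b\le32d$, the choice $p=b/(32d)$ costs $O(bL_-+\sqrt{db}\,\widehat L)$.

For $N$, apply Lemma~\ref{lem:upper} with $m=1$ and $w=\lceil\Lambda\rceil$. For given $n$, only finitely many values of $w$ occur, and $\tau\ge1/n$. So for $d$ above a threshold that depends only on $n$, we may take $b=\Theta(d\Lambda/n)$, $B=1$ and $A-B=2\tau$. Then
\[
\widehat L^2\le2L_+^2/n+3L_\pm^2\le2L_-^2/n+4L_\pm^2,
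\]
which gives the claim.

For $N_0$, take $m=n$ and $w=n^{-1/2}$. For large $d$ we may take $b=d/\sqrt n$, $B=0$ and $A=n^{-1/2}$. The cost is $O(dL_+/\sqrt n)$. \qed

\end{document}
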